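# Counterexample Repair under Linear Least Squares: a Sharp Threshold for Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can be driven towards a specification by a loop that relabels counterexamples, adds them to the dataset, and retrains. Zavatteri, Bresolin, and Navarin proved termination of this loop under hypotheses that include zero training error on the relabelled points. Is it enough to minimize that error? We study exact least-squares training of models that are linear in $d$ parameters and contain a certified function. We take bounded domains and omit the loop's auxiliary sampling step. We define a number $\kappa$ that measures how much closer a label is to the rejected output than to the certified one. For bounded labels, $\kappa<1/d$ guarantees termination. For $d\ge2$ and labels that depend only on the output, $\kappa>1/d$ gives an instance on which some choice of counterexamples continues forever. For nearest-point repair of $|\theta\cdot x|\le1$, the critical tolerance is exactly $(d-1)/(d+1)$. For two outputs confined to $[-1,1]^2$ with tolerance $\varepsilon\le1/10$, no output-dependent rule whose labels satisfy the property terminates on all these models: labels of size $\Theta(1/\varepsilon)$ are necessary and sufficient. Finally, with two parameters, nearest-point repair can need exponentially many iterations in the number of properties, whatever the verifier.

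## 1 Introduction and Related Work

Counter Example Guided Inductive Synthesis (CEGIS) alternates between proposing a candidate and searching for an input on which it fails (Solar-Lezama et al. 2006). When the candidate is a neural network, a convenient way to report a failure is to add a training example, since the training algorithm then needs no change (Pulina and Tacchella 2010; Tan et al. 2021). Zavatteri et al. (2024, 2026) label each such example with the nearest output that satisfies all the properties. Their Invariant 1 records that the generated data always satisfy the specification.

Theorem 5.1 of (Zavatteri et al. 2026) shows that this loop reaches an $\varepsilon$-certified network under four hypotheses:

- the properties have a continuous realization;
- the input domain is bounded;
- the trained networks are uniformly Lipschitz;
- every repaired counterexample is fitted exactly.

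Their experiments minimize a squared error over a fixed architecture, which does not ensure the last hypothesis. We ask what remains of the theorem when exact fitting is replaced by exact minimization.

The closest earlier analysis is (Boetius et al. 2023), where counterexamples become hard constraints. That work proves termination for linear models and linear specifications with most-violating counterexamples. It disproves termination for unbounded domains and for arbitrary counterexamples, in both cases without a tolerance. Kresse et al. (2026) prove termination of a constraint-based repair for controllers with finitely many cells.

Labels behave differently from constraints. A constraint has no effect once it holds with slack, whereas a label keeps attracting the model from both sides. With a positive tolerance, a bounded domain, and a uniform Lipschitz bound, hard constraints give termination by a packing argument. We show that labels need not.

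Several of our tools are borrowed. The identity and the log-determinant potential of Section 2.3 are standard in online regression (Azoury and Warmuth 2001; Vovk 2001). Theorem 3.3 is in the style of the mistake bound for the second-order Perceptron (Cesa-Bianchi et al. 2005). A threshold $1/d$ also arises, by a volume argument, in the shallow-cut ellipsoid method (Grötschel et al. 1988). Cycles of geometrically increasing length go back to fictitious play (Shapley 1964). We construct ours by viewing the loop as a control system on a matrix group, in the spirit of (Jurdjevic and Kupka 1981).

### Contribution and Organization

All results concern properties on single input-output pairs, bounded domains, and exact least-squares training of linearly parametrized models.

- Section 2 defines this setting.
- Section 3 proves termination below the threshold $1/d$, given bounded labels and a certified function in the model. It assumes neither zero error nor a Lipschitz bound. For convex properties it also gives a rule with a polynomial iteration bound.
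- Section 4 contains the main construction. For $d\ge2$ and every rule that depends only on the output, the threshold is sharp under a worst-case choice of counterexamples. As a consequence, Theorem 5.1 of (Zavatteri et al. 2026) becomes false if zero error is replaced by globally minimal error.
- Section 5 shows that, with two outputs and $\varepsilon\le1/10$, an output-dependent rule must give up Invariant 1 to terminate on all our models.
- Section 6 gives an exponential lower bound for nearest-point repair on instances where the verifier has no choice.

## 2 Background

Vector norms are Euclidean, matrix norms are spectral, and $e_1,e_2,\dots$ are the standard basis vectors.

### 2.1 Properties

We use the language of (Zavatteri et al. 2026). A *property* is an implication $F_{pre}(x)\Rightarrow F_{post}(x,y)$ over inputs $x\in\mathbb R^n$ and outputs $y\in\mathbb R^m$. Both sides are built from affine atoms $a\le0$ with $\wedge$ and $\vee$. The *$\varepsilon$-relaxation* replaces each atom of the postcondition by $a<\varepsilon$. We scale atoms so that their coefficient vector on $y$ has norm at most 1. All preconditions lie in a bounded set $\mathcal X$.

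Fix finitely many properties and $\varepsilon>0$. Let $K(x)$ be the set of outputs that satisfy all the properties at $x$. An output is *rejected* at $x$ if it violates the relaxation of some property. A function is *certified* if its value is always in $K(x)$, and *$\varepsilon$-certified* if its value is never rejected.

If $y$ is rejected at $x$ and $z\in K(x)$, then by monotonicity some atom is at most $0$ at $z$ and at least $\varepsilon$ at $y$. Hence
$$\|y-z\|\ge\varepsilon. \tag{1}$$

### 2.2 The Loop

**Definition 2.1 (Model).** A *model with $d$ parameters* is a family $f_\theta(x)=g(x)+\Phi(x)\theta$, $\theta\in\mathbb R^d$, where $g$ and $\Phi$ are fixed and bounded on $\mathcal X$.

Examples are networks without hidden layers, and ReLU networks in which only the output layer is trained.

**Definition 2.2 (Rule and run).** A *rule* assigns a label $\rho(x,y)\in\mathbb R^m$ to each rejected pair $(x,y)$. It is *output-dependent* if the label depends on $y$ alone.

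A *run* has a batch bound $B$ and starts from a dataset $\mathcal D_0$ whose least-squares solution is unique. At iteration $t$, the parameter $\theta_t$ minimizes
$$\sum_{(x,c)\in\mathcal D_t}\|f_\theta(x)-c\|^2 .$$
If $f_{\theta_t}$ is $\varepsilon$-certified, the run stops. Otherwise between 1 and $B$ inputs $x$ with rejected outputs $y=f_{\theta_t}(x)$ are chosen, and the examples $(x,\rho(x,y))$ are added to form $\mathcal D_{t+1}$. Datasets are multisets.

The *nearest-point rule* of (Zavatteri et al. 2026) returns a point of $K(x)$ closest to $y$. Those authors also sample extra examples near each repaired point to speed up training. Their termination proof does not use these samples, and we omit them.

### 2.3 Least Squares

Let $A_t=\sum_{(x,c)\in\mathcal D_t}\Phi(x)^\top\Phi(x)$ and $\|u\|_t^2=u^\top A_tu$. For the batch of iteration $t$, stack the matrices $\Phi(x)$, the outputs, and the labels into $\Phi_t$, $y_t$, and $c_t$. Put
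$$r_t=c_t-y_t,\qquad H_t=\Phi_tA_t^{-1}\Phi_t^\top,\qquad h_t=\|H_t\|,\qquad \lambda_t=\log\det(I+H_t).$$
Let $L=\sup_{x\in\mathcal X}\|\Phi(x)A_0^{-1}\Phi(x)^\top\|$.

**Lemma 2.3.** *For every $u\in\mathbb R^d$, with $f_u$ stacked over the batch,*
$$\|u-\theta_{t+1}\|_{t+1}^2=\|u-\theta_t\|_t^2+\|c_t-f_u\|^2-r_t^\top(I+H_t)^{-1}r_t. \tag{2}$$
*Moreover, $\|\theta_{t+1}-\theta_t\|_t\le\|r_t\|$, and*
$$\frac{h_t}{1+h_t}\le\log(1+h_t)\le\lambda_t,\qquad \sum_{t<T}\lambda_t\le d\log(1+TBL). \tag{3}$$

*Proof.* The loss of $u$ on $\mathcal D_t$ is the minimal loss plus $\|u-\theta_t\|_t^2$. Adding the batch raises the minimal loss by
$$\min_\delta\big(\|\delta\|_t^2+\|r_t-\Phi_t\delta\|^2\big)=r_t^\top(I+H_t)^{-1}r_t .$$
This gives (2). Comparing the minimizer $\delta=\theta_{t+1}-\theta_t$ with $\delta=0$ bounds the step. The first part of (3) holds because $H_t\succeq0$. For the second, $\lambda_t=\log\det A_{t+1}-\log\det A_t$ and $A_T\preceq(1+TBL)A_0$. □

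## 3 Termination

**Definition 3.1 (Excess).** The *excess* of a label $c$, relative to a rejected output $y$ and an admissible output $z$, is
$$\kappa(y,z,c)=\frac{\|c-z\|^2-\|c-y\|^2}{\|y-z\|^2}.$$

Geometrically, the projection of $c$ on the line through $z$ and $y$ lies a fraction $(1+\kappa)/2$ of the way from $z$ to $y$. A small correction of $y$ has excess close to 1.

**Theorem 3.2.** *Consider a model with $d$ parameters and a rule $\rho$. Suppose that:*

1. *the model contains a certified function $f_{\theta^*}$;*
2. *there are $\mu$ and $\kappa<1/d$ such that, for every rejected $(x,y)$, the values $c=\rho(x,y)$ and $z=f_{\theta^*}(x)$ satisfy $\|c-z\|\le\mu$ and $\kappa(y,z,c)\le\kappa$.*

*Then every run terminates.*

*Proof.* We may increase $\kappa$ so that $0<\kappa<1/d$. Let $V_t=\|\theta^*-\theta_t\|_t^2$, and stack the values of $f_{\theta^*}$ on the batch into $z_t$. Since $y_t-z_t=\Phi_t(\theta_t-\theta^*)$, inequality (1) gives
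$$\varepsilon^2\le\|y_t-z_t\|^2\le h_tV_t .$$
By (2) and (3),
$$V_{t+1}-V_t\le\|c_t-z_t\|^2-\frac{\|r_t\|^2}{1+h_t}\le\frac{h_tB\mu^2+\kappa\|y_t-z_t\|^2}{1+h_t}\le\lambda_t(B\mu^2+\kappa V_t).$$
So $B\mu^2+\kappa V_t$ grows by a factor of at most $e^{\kappa\lambda_t}$ at iteration $t$.

If the run completes $T$ iterations, (3) gives $V_t\le C(1+T)^{\kappa d}$ for $t\le T$, with $C$ independent of $T$. Since $\lambda_t\ge\log(1+\varepsilon^2/V_t)$, we obtain
$$T\log\Big(1+\frac{\varepsilon^2}{C(1+T)^{\kappa d}}\Big)\le d\log(1+TBL).$$
The left side has order $T^{1-\kappa d}$, so $T$ is bounded. □

For example, let $m=1$ and let the sets $K(x)$ be intervals of bounded length. The midpoint of $K(x)$ has negative excess. Labelling with the midpoint therefore respects Invariant 1 and terminates on every model that contains a certified function.

For several outputs we move the label further. Let $K(x)$ be convex, let $\pi$ be its nearest point to $y$, and let $\nu=(y-\pi)/\|y-\pi\|$. The *overshoot rule* with parameter $D>0$ returns
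$$c=\pi-(D^2/\varepsilon)\,\nu .$$

**Theorem 3.3.** *Suppose that every $K(x)$ is convex and that the model contains a certified $f_{\theta^*}$. Suppose also that $\|\pi-f_{\theta^*}(x)\|\le D$ for every rejected pair, as happens when the sets $K(x)$ have diameter at most $D$. Then every run of the overshoot rule terminates, after $T$ iterations with*
$$T\le\frac{\|\theta^*-\theta_0\|_0^2}{D^2}+Bd\Big(2+\frac{D^2}{\varepsilon^2}\Big)\log(1+TBL).$$

*Proof.* Let $z=f_{\theta^*}(x)$ and $\mu^2=D^4/\varepsilon^2+D^2$. Convexity gives $\nu\cdot(\pi-z)\ge0$, so $\|c-z\|^2\le\mu^2$. By (1),
$$\|c-y\|^2\ge(D^2/\varepsilon+\varepsilon)^2\ge\mu^2+D^2 .$$
Define $V_t$ as before. For a batch of $j$ examples, (2) and (3) yield
$$V_{t+1}-V_t\le j\mu^2-\frac{j(\mu^2+D^2)}{1+h_t}\le-D^2+B(\mu^2+D^2)\lambda_t .$$
Sum over $t<T$, and use $V_T\ge0$ and (3). □

## 4 Non-Termination

We now show that $1/d$ cannot be improved. A rule may be discontinuous, so we make the model produce exactly the same rejected output at every iteration. The difficulty is to do this with bounded inputs. We begin with several outputs, which Section 5 will need.

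### Patterns and Schedules

A *pattern* is a pair of $B\times m$ matrices, $P$ for the predictions and $Y$ for the labels, such that
$$\Gamma=Y^\top Y-R^\top R\succ0,\qquad\text{where } R=Y-P .$$
Consider the regression $x\mapsto\Theta^\top x$, with $\Theta\in\mathbb R^{n\times m}$ and $n>m$. Start at time $t=1$ with the examples $(e_j,\Gamma^{1/2}e_j)$ for $j\le m$ and $(e_j,0)$ for $m<j\le n$. At time $t$, compute the least-squares solution $\Theta_t$, and then add the rows of a matrix $X_t\in\mathbb R^{B\times n}$ with labels $Y$.

We say that the pattern is *sustained* if the $X_t$ are bounded and $X_t\Theta_t=P$ for all $t$.

Least squares is linear in the labels. Multiplying labels and predictions on the right by $\Gamma^{-1/2}$, we may therefore assume $\Gamma=I$. Let $E$ consist of the first $m$ columns of $I_n$. For $U\in\mathbb R^{B\times(n-m)}$ define
$$N(U)=\begin{pmatrix}P^\top Y-\frac12I&-R^\top U\\ U^\top Y&\frac12U^\top U\end{pmatrix}.$$
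The equation $\Gamma=I$ reads $P^\top Y+Y^\top P-P^\top P=I$. Hence, with $\Xi=(P\ \ U)$,
$$N+N^\top=\Xi^\top\Xi,\qquad NE=\Xi^\top Y-\tfrac12E. \tag{4}$$

A *schedule* is a nonempty finite list of pairs $(U_i,s_i)$ with $s_i>0$. Its *duration* is $\tau=\sum s_i$. Its *product* is $W=e^{s_1N(U_1)}e^{s_2N(U_2)}\cdots$, and its *return matrix* is $\Pi=e^{-\tau/2}W$.

**Lemma 4.1.** *If some schedule has $\|\Pi\|\le1$, the pattern can be sustained. If $\Pi=I$, it can be sustained with $\Theta_t$ bounded.*

*Proof.* Let $U(s)$ be the $\tau$-periodic function that takes the values $U_i$ in order, for times $s_i$. Write
$$C_t=A_t\Theta_t,\qquad V_t=\Theta_t^\top A_t\Theta_t,\qquad Z_t=(V_t/t)^{1/2},$$
where $A_t$ is the Gram matrix of the inputs. We maintain invertible matrices $G_t$, starting from $G_1=I$, such that
$$A_t=tG_tG_t^\top,\qquad C_t=tG_tEZ_t. \tag{5}$$

*The inputs.* By (5), $\Theta_t=G_t^{-\top}EZ_t$. Choose
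$$\Xi_t=\big(PZ_t^{-1}\ \ U(\log t)\big),\qquad X_t=\Xi_tG_t^\top .$$
Then $X_t\Theta_t=P$ exactly, and $H_t=\Xi_t\Xi_t^\top/t$.

*The matrices $Z_t$.* Apply (2) with $u=0$ to every linear combination of the outputs. This gives
$$V_{t+1}-V_t=I+R^\top\big(I-(I+H_t)^{-1}\big)R\succeq I .$$
Since $V_1=I$, we have $Z_t\succeq I$. Therefore $\Xi_t$ is bounded, $V_{t+1}-V_t=I+O(1/t)$, and $V_t=tI+O(\log 2t)$.

Put $\eta_t=\log(2t)/t^2$. We have
$$Z_{t+1}^2-Z_t^2=\frac{V_{t+1}-V_t-V_t/t}{t+1}=O(\eta_t).$$
The matrix square root is smooth near $I$, so
$$Z_t=I+O(t\eta_t),\qquad Z_tZ_{t+1}^{-1}=I+O(\eta_t). \tag{6}$$

*The update of $G_t$.* We have $A_{t+1}=A_t+X_t^\top X_t$ and $C_{t+1}=C_t+X_t^\top Y$. Thus $G_{t+1}=G_tM_t$ satisfies (5) provided $M_tM_t^\top=S$ and $M_tE=F$, where
$$S=\frac{tI+\Xi_t^\top\Xi_t}{t+1},\qquad F=\frac{(tEZ_t+\Xi_t^\top Y)Z_{t+1}^{-1}}{t+1}.$$
The identity $V_{t+1}=C_{t+1}^\top A_{t+1}^{-1}C_{t+1}$ gives $F^\top S^{-1}F=I$.

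Let $\bar M=\exp\big((N(U(\log t))-\frac12I)/t\big)$. By (4) and (6),
$$S=\bar M\bar M^\top+O(\eta_t),\qquad F=\bar ME+O(\eta_t).$$
So $S'=\bar M^{-1}S\bar M^{-\top}$ equals $I+O(\eta_t)$. The matrix $S'^{-1/2}\bar M^{-1}F$ has orthonormal columns and equals $E+O(\eta_t)$. Complete it to an orthogonal matrix $Q$. For large $t$, Gram–Schmidt on $e_{m+1},\dots,e_n$ gives $Q=I+O(\eta_t)$. Then $M_t=\bar MS'^{1/2}Q$ meets both requirements exactly, and $M_t=\bar M+O(\eta_t)$.

*Boundedness.* Period $j$ consists of the times with $j\tau\le\log t<(j+1)\tau$. Over its $i$-th stretch, the sum of $1/t$ is $s_i+O(e^{-j\tau})$. Over the whole period, the sum of $\eta_t$ is $O((j+1)e^{-j\tau})$. The product of the $M_t$ over period $j$ is therefore
$$\Pi+O\big((j+1)e^{-j\tau}\big).$$
Partial products within a period, and their inverses, are uniformly bounded.

These errors are summable in $j$. If $\|\Pi\|\le1$, it follows that $G_t$ and $X_t$ are bounded. If $\Pi=I$, then $G_t^{-1}$ and $\Theta_t$ are bounded as well. □

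### A Closed Schedule

Now take $B=m=1$, and write $p,b,r$ for $P,Y,R$.

**Lemma 4.2.** *If $b^2-r^2=1$, $r\ne0$, $n\ge2$, and $0<p^2<n$, then some schedule has $\Pi=I$.*

*Proof.* Let $U$ have a single nonzero entry $u$, in the position of input coordinate $j\ge2$. Then $N(U)$ vanishes outside the plane of $e_1$ and $e_j$. Since $pb-\frac12=\frac12p^2$ and $br\ne0$, after rescaling $e_j$ it acts on that plane as
$$N(u)=\begin{pmatrix}p^2/2&\pm\sigma u\\ \sigma u&u^2/2\end{pmatrix},\qquad\sigma\ne0 .$$

*A quarter turn.* We first find a schedule whose product on this plane is a positive multiple of
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
If the sign is minus, then $N(p)=\frac12p^2I+\sigma pJ$, and one exponential suffices.

If the sign is plus, then $N(u)$ is symmetric. Its traceless part has first row $((p^2-u^2)/4,\ \sigma u)$. The ratio of these two entries takes every real value on each of the half-lines $u>0$ and $u<0$. Taking logarithms, we see that every non-diagonal positive definite matrix is a positive multiple of some $e^{sN(u)}$ with $s>0$.

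The matrix $J$ is a product of positive definite matrices (Ballantine 1967). For completeness,
$$J=\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$
Each factor is the product of $\mathrm{diag}(2,1)$ and a matrix with eigenvalues $\frac12$ and $1$. The latter has the form $S\Delta S^{-1}=(S\Delta S^\top)(SS^\top)^{-1}$, with $\Delta$ positive diagonal.

Conjugate all the positive definite factors by one rotation. This preserves their product $J$, and all but finitely many rotations make every non-scalar factor non-diagonal. Discarding the scalar factors, we obtain the required schedule.

*Adjusting the determinant.* For $Q=e^{N(u)}$ we have $Q^\top=e^{N(\pm u)}$ and
$$QJQ^\top=(\det Q)\,J=e^{(p^2+u^2)/2}J .$$
So, at a fixed duration, the multiple of $J$ can be made arbitrarily large. Undoing the rescaling, we get a schedule whose product $W_j$ swaps the axes of $e_1$ and $e_j$ and fixes the other basis vectors. Its duration is fixed, and its determinant is as large as we wish.

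*Closing the loop.* For $s\ge0$, consider the schedule with product $e^{sN(0)}W_2\cdots W_n$, and call its return matrix $\Pi_s$. Since $e^{sN(0)}=\mathrm{diag}(e^{sp^2/2},1,\dots,1)$, the matrix $\Pi_s$ permutes the coordinate axes in a single $n$-cycle, and
$$|\det\Pi_s|=|\det\Pi_0|\,e^{-(n-p^2)s/2}.$$
Choose the $W_j$ so that $|\det\Pi_0|>1$. Because $p^2<n$, some $s>0$ gives $|\det\Pi_s|=1$. Then $\Pi_s^n=\pm I$, and we repeat the schedule $2n$ times. □

### The Threshold

**Theorem 4.3.** *Let $K\subseteq\mathbb R^m$ be defined by a postcondition on the output alone, let $\rho$ be output-dependent, and let $d\ge2$. Suppose that $\kappa(y,z,\rho(y))>1/d$ for some rejected $y$ and some $z\in K$. Let $\nu=(y-z)/\|y-z\|$, and consider the model*
$$f_\theta(x)=z+(\theta\cdot x)\,\nu,\qquad x,\theta\in\mathbb R^d .$$
*Then there is a box $\mathcal X$ such that the property requiring outputs in $K$ on $\mathcal X$ has an infinite run, although $f_0$ is certified. The run adds one counterexample per iteration, and $\theta_t$ stays bounded.*

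*Proof.* Put $c=\rho(y)$, $p=\|y-z\|$, $b=(c-z)\cdot\nu$, and $r=b-p$. The loss of an example $(x,c)$ is $(\theta\cdot x-b)^2$ plus a constant, and $f_\theta(x)=y$ exactly when $\theta\cdot x=p$. It suffices to sustain the pattern $(p,b)$, reading each initial scalar label $a$ as $z+a\nu$. We have
$$\Gamma=b^2-r^2=\|c-z\|^2-\|c-y\|^2>p^2/d .$$
If $r=0$, the initial solution is $pe_1$, and adding $x=e_1$ forever leaves it unchanged. Otherwise normalize $\Gamma$ to 1, so that $p^2<d$, and apply Lemmas 4.2 and 4.1 with $n=d$. Take for $\mathcal X$ a box centered at the origin that contains all the inputs. □

Together, Theorems 3.2 and 4.3 classify the bounded output-dependent rules for a bounded $K$. Let $\kappa$ be the supremum of the excess over rejected $y$ and $z\in K$, and let $d\ge2$. If $\kappa<1/d$, the rule terminates on every $d$-parameter model that contains a certified function. If $\kappa>1/d$, it fails on one of them.

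**Corollary 4.4.** *Consider the model $y=\theta\cdot x$ with $d\ge2$ inputs, the nearest-point rule, and the properties*
$$x\in\mathcal X\Rightarrow y\le1,\qquad x\in\mathcal X\Rightarrow y\ge-1 .$$

1. *If $\varepsilon>(d-1)/(d+1)$, every run terminates, for every box $\mathcal X$.*
2. *If $\varepsilon<(d-1)/(d+1)$, some box has an infinite run with bounded weights. This remains true if a trained bias is added.*

*Proof.* Take $z=0$. A rejected output $\pm(1+v)$, with $v\ge\varepsilon$, receives the label $\pm1$, of excess $(1-v)/(1+v)$. The maximum is $(1-\varepsilon)/(1+\varepsilon)$, which equals $1/d$ at $\varepsilon=(d-1)/(d+1)$. Apply Theorems 3.2 and 4.3.

To include a bias, accompany each example $(x,c)$ by $(-x,-c)$. The optimal bias is then zero, and the optimal weights are unchanged. At each iteration $x$ is a counterexample to one property and $-x$ to the other. □

An affine map is a network without hidden layers, which (Zavatteri et al. 2026) allow. For two inputs and any $\varepsilon<1/3$, this example meets every hypothesis of their Theorem 5.1 except zero error, and training always returns the unique global minimum.

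## 5 Labels That Satisfy the Properties

With one output, the midpoint rule restores termination and keeps Invariant 1. We show that this is impossible with two outputs, even when all output weights are trained independently.

**Theorem 5.1.** *Let $K=[-1,1]^2$ and $0<\varepsilon\le1/10$. Let $\rho$ be an output-dependent rule whose labels have norm at most $1/(4\varepsilon)-1$. This includes every such rule with labels in $K$. Then there are $n$, $B$, and a box $\mathcal X'\subset\mathbb R^n$ for which the following holds. The model*
$$f_\Theta(x,\zeta)=\zeta+\Theta^\top x,\qquad\Theta\in\mathbb R^{n\times2},$$
*has an infinite run for the property $(x,\zeta)\in\mathcal X'\times K\Rightarrow y\in K$, although $\Theta=0$ is certified.*

The term $\zeta$ can be read as the output of a frozen network to which a trained correction is added. This theorem does not assert that the weights stay bounded.

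*Proof. The pattern.* To a pair $(y,z)$, with $y$ rejected and $z\in K$, associate a row $y-z$ of $P$ and a row $\rho(y)-z$ of $Y$. Its input has $\zeta=z$, and the initial examples have $\zeta=0$. Sustaining a pattern made of such rows gives an infinite run.

Take the four pairs
$$\big((1+\varepsilon)e_1,\ e_1\pm e_2\big),\qquad\big((1+\varepsilon)e_2,\ e_2\pm e_1\big).$$
Let $S$ be the matrix whose $i$-th column is $\rho((1+\varepsilon)e_i)-e_i$. Expanding, the four rows contribute
$$2\big((1-\varepsilon^2)I+\varepsilon(S+S^\top)\big)$$
to $\Gamma$. Each column of $S$ has norm at most $1/(4\varepsilon)$, so $\varepsilon\|S+S^\top\|\le1/\sqrt2<1-\varepsilon^2$. The contribution is therefore positive definite.

Add the pairs $(\omega e_1,0)$ and $(\omega e_2,0)$. Since $\rho$ is bounded, their rows in $R$ are independent for large $\omega$. Then repeat the first four pairs often enough that $\Gamma\succ0$. Now $B\ge6$, and $R$ and $Y$ both have rank 2. Normalize $\Gamma$ to $I$.

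*One block.* Choose $B\times2$ matrices $U_1,U_2,U_3$ with
$$R^\top U_1=I,\qquad R^\top U_2=Y^\top U_2=0,\quad U_2^\top U_2=2I,\qquad U_3^\top Y=I .$$
The matrix $U_2$ exists because $B\ge6$. A vector whose entries sum to zero over the copies of each pair is orthogonal to the columns of $R$ and $Y$. We can thus also give different rows to different copies, so that the inputs of each batch are distinct.

For small $s>0$, choose $a$ with $e^{sa^2}=s^{-2}$. On $\mathbb R^2\oplus\mathbb R^2$ consider
$$W=e^{sN(U_1)}\,e^{sN(aU_2)}\,e^{sN(U_3)} .$$
The middle factor is block diagonal, with blocks $I+O(s)$ and $s^{-2}I$. The upper left block of $W$ is therefore
$$I+O(s)+\big(-sI+O(s^2)\big)\,s^{-2}\,\big(sI+O(s^2)\big)=O(s).$$
Fix $s$ so that this block has norm at most $1/2$, and let $C=\|W\|$.

*Many blocks.* Take $n=2l+2$, and split $\mathbb R^n$ into planes numbered $0,\dots,l$. Let $W_j$ act as $W$ on planes $0$ and $j$, and as the identity elsewhere. Then $W_1\cdots W_l$ is the product of a schedule of duration $3sl$.

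Apply these factors successively to a unit vector. Component $j\ge1$ is changed only by $W_j$, and has norm at most 1 before that. A bound $\beta$ on component 0 thus becomes $\beta/2+C$ at each step, so that component never exceeds $2C+1$. Every other component ends with norm at most $C(2C+2)$. Hence
$$\|\Pi\|=O\big(\sqrt l\,e^{-3sl/2}\big),$$
which is at most 1 for large $l$. Lemma 4.1 concludes the proof. □

The bound has the right order. On the square, the overshoot rule with $D=2\sqrt2$ is output-dependent and has labels of norm at most $\sqrt2+8/\varepsilon$. By Theorem 3.3, it terminates on every model that contains a certified function.

## 6 A Lower Bound for Every Verifier

The infinite runs above use carefully chosen counterexamples. We now remove that freedom. Algorithm 1 of (Zavatteri et al. 2026) returns counterexamples for every violated property. When each precondition is a single point, it adds exactly one example per violated property, so the run is unique.

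Take the model $y=\alpha x_1+\beta x_2$ and the $k+1$ properties
$$x=(2j,1)\Rightarrow y\le j^2\quad(1\le j\le k),\qquad\qquad x=(-\varepsilon/k,0)\Rightarrow y\le-2\varepsilon .$$
For $\theta=(\alpha,\beta)$, the outputs exceed their bounds by
$$v_j(\theta)=\beta+\alpha^2-(\alpha-j)^2,\qquad v_*(\theta)=\varepsilon(2-\alpha/k).$$
The parameter $\theta^*=(2k,-4k^2)$ is certified. Intuitively, the last property pushes $\theta$ along a polygon tangent to a parabola. To follow a new side, the loop must outweigh all the labels placed on the previous one.

**Theorem 6.1.** *Let $k\ge1$ and $0<\varepsilon\le1/24$. There is an initial dataset of size $O(k^4\log(1/\varepsilon))$ on which nearest-point repair, adding one example per violated property, does not stop within $(12\varepsilon)^{-k}\ge2^k$ iterations.*

*Proof.* Put
$$T=\lceil(12\varepsilon)^{-k}\rceil,\qquad\Lambda=2\log(1+10k^3T),\qquad q=\lceil90k^3\Lambda\rceil .$$
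Start with $q$ copies each of $((1,0),0)$ and $((0,1),0)$, so that $\theta_0=0$ and $A_0=qI$. Suppose that the run stops by time $T$. Inputs have squared norm at most $5k^2$ and batches have size at most $2k$, so (3) gives $\sum_t\lambda_t\le\Lambda$.

*Violations stay small.* Summing over all $k+1$ properties, define
$$\Psi(\theta)=\sum_i\big(\max(v_i(\theta),\varepsilon)^2-\varepsilon^2\big),\qquad\delta_t=\min_{\Psi(u)\le3\varepsilon^2}\|u-\theta_t\|_t^2 .$$
We show by induction that $\delta_t\le18k\varepsilon^2\sum_{s<t}\lambda_s$. Initially $\Psi(\theta_0)=3\varepsilon^2$, so $\delta_0=0$.

Assume the bound at time $t$, and let $u$ attain $\delta_t$. For every $i$ we have $v_i(u)\le2\varepsilon$ and
$$|v_i(\theta_t)-v_i(u)|^2\le5k^2\delta_t/q\le\varepsilon^2 .$$
Consequently
$$v_i(\theta_t)\le3\varepsilon\ \text{ for all }i,\qquad\|r_t\|^2\le18k\varepsilon^2. \tag{7}$$
Let $\mathcal I=\{i:v_i(\theta_t)\ge\varepsilon\}$ be the set of violated properties. For $i\in\mathcal I$ we have $v_i(u)\ge0$, and hence
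$$\|c_t-f_u\|^2-\|r_t\|^2=\sum_{i\in\mathcal I}\big(v_i(u)^2-v_i(\theta_t)^2\big)\le\Psi(u)-\Psi(\theta_t)\le0 .$$
The last step holds because either $u=\theta_t$ or $\Psi(\theta_t)>3\varepsilon^2$. By (2) and (3), $\delta_{t+1}\le\delta_t+\lambda_t\|r_t\|^2$. This completes the induction, so (7) holds throughout the run.

*Every side is visited.* By Lemma 2.3 and (7),
$$\|\theta_{t+1}-\theta_t\|^2\le18k\varepsilon^2/q<1/4 .$$
Stopping requires $v_*<\varepsilon$, that is, $\alpha>k$. So for $1\le j\le k$ there is a first time $t_j$ at which $\alpha\ge j-\frac14$. At that time $|\alpha-j|\le\frac14$, and $t_1<\dots<t_k$.

*Counts multiply.* Let $q_i(t)$ be the number of copies of $((2i,1),i^2)$ in $\mathcal D_t$. We include $i=0$, with $q_0(t)=q$ and $v_0=\beta$. Optimality in $\beta$ gives
$$\sum_{i=0}^kq_i(t)\,v_i(\theta_t)=0 .$$
At time $t_j$ we have $v_j\le3\varepsilon$. For $i\ne j$ we have $(\alpha-i)^2-(\alpha-j)^2\ge\frac12$, so $v_i\le3\varepsilon-\frac12\le-\frac14$. It follows that
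$$q_j(t_j)\ge q_{j-1}(t_j)/(12\varepsilon).$$
Counts never decrease, so $q_k(t_k)\ge q\,(12\varepsilon)^{-k}>T$. But $q_k$ starts at zero and grows by at most one per iteration, a contradiction. □

On the same instances, Theorem 3.3 applies with $D=4k^2$. The overshoot rule therefore stops after a number of iterations polynomial in $k/\varepsilon$.

The lower bound does not come from large constants. Take $\varepsilon=1/24$, divide the outputs by $k^2$, and divide the first input by $2k$. All inputs and output bounds then lie in $[-1,1]$, and $(4,-4)$ is certified. The tolerance becomes $\varepsilon'=1/(24k^2)$, so the lower bound reads $2^{\Omega(1/\sqrt{\varepsilon'})}$.

## 7 Conclusions and Future Work

For linearly parametrized models trained by least squares, the position of the label decides whether zero training error can be dispensed with. Nearest-point labels can cause infinite runs, and can cause exponentially long runs under every verifier. For convex properties with bounded admissible sets and a certified function in the model, overshooting gives a polynomial bound. With two outputs and a small tolerance, an output-dependent rule can terminate on all such models only by generating data that violate the specification.

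Three questions remain open.

*The boundary.* Our results do not decide the case $\kappa=1/d$.

*Sampling.* We do not know whether infinite runs persist when counterexamples are drawn at random, or when extra examples are sampled around the repaired ones.

*Hidden layers.* Section 3 uses linearity in the parameters. It remains to determine which rules, if any, guarantee termination when hidden layers are trained as well.

## References

K. S. Azoury and M. K. Warmuth. 2001. "Relative Loss Bounds for On-Line Density Estimation with the Exponential Family of Distributions." *Machine Learning*, 43, 211–246.

C. S. Ballantine. 1967. "Products of Positive Definite Matrices. I." *Pacific Journal of Mathematics*, 23, 427–433.

D. Boetius, S. Leue, and T. Sutter. 2023. "A Robust Optimisation Perspective on Counterexample-Guided Repair of Neural Networks." In: *ICML 2023*. arXiv:2301.11342.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. 2005. "A Second-Order Perceptron Algorithm." *SIAM Journal on Computing*, 34, 3, 640–668.

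M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

V. Jurdjevic and I. Kupka. 1981. "Control Systems on Semi-Simple Lie Groups and Their Homogeneous Spaces." *Annales de l'Institut Fourier*, 31, 4, 151–179.

F. Kresse, S. Gharanfoli, N. Vertovec, A. Abate, T. A. Henzinger, and C. H. Lampert. 2026. "Verification-Guided Safety-Repair of Learned Controllers." arXiv:2611.20781.

L. Pulina and A. Tacchella. 2010. "An Abstraction-Refinement Approach to Verification of Artificial Neural Networks." In: *CAV 2010*. Springer, 243–257.

L. S. Shapley. 1964. "Some Topics in Two-Person Games." In: *Advances in Game Theory*. Princeton University Press, 1–28.

A. Solar-Lezama, L. Tancau, R. Bodík, S. A. Seshia, and V. A. Saraswat. 2006. "Combinatorial Sketching for Finite Programs." In: *ASPLOS 2006*. ACM, 404–415.

C. Tan, Y. Zhu, and C. Guo. 2021. "Building Verified Neural Networks with Specifications for Systems." In: *APSys 2021*. ACM.

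V. Vovk. 2001. "Competitive On-line Statistics." *International Statistical Review*, 69, 2, 213–248.

M. Zavatteri, D. Bresolin, and N. Navarin. 2024. "Automated Synthesis of Certified Neural Networks." In: *ECAI 2024*. IOS Press, 1341–1348.

M. Zavatteri, D. Bresolin, and N. Navarin. 2026. "Certified Neural Networks: from Verification to Synthesis." *Journal of Artificial Intelligence Research*, 87, Article 3.
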